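# Linearizing the improving constraint can jam the proximal point method for difference of convex functions in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal point method of Bento et al. [Comput. Optim. Appl., 75 (2020), pp. 263–290] for a difference of convex vector functions $F=G-H$. Its subproblems have fixed weights and a non-convex improving constraint. We show what is lost if $H$ is also linearized in that constraint, for Euclidean proximal terms whose parameters obey any prescribed bound. There are two identical strongly convex quadratic objectives on the plane, with $H$ continuously differentiable except at one non-critical point, such that every choice of weak Pareto steps converges to that point from an open set. In dimension growing with $L$, the worst-case number of iterations is linear in the Lipschitz constant $L$ of the gradients of $H$, even when these gradients are uniformly bounded. The original method has neither defect. Its cluster points are Pareto critical whenever $H$ is differentiable at the iterates. On the whole space, with bounded gradients of $H$ and objectives bounded below, its iteration bound for approximate criticality is independent of $L$.

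**Keywords** Multi-objective programming · proximal point method · DC function · jamming · lower bound

## 1 Introduction

This paper concerns the search for Pareto critical points of a vector function $F=G-H$, where $G$ and $H$ have convex components, by moves that increase no objective. Bonnel et al. [5] imposed the improving constraint $F(x)\preceq F(x^k)$ in a proximal method for convex problems, and Bento et al. [3] treated locally Lipschitz problems. Bento, Bitar, Cruz Neto, Soubeyran and Souza [2] then linearized $H$ in the objective of the subproblem while keeping the constraint exact. They proved that cluster points are Pareto critical if $H$ is continuously differentiable. Their subproblem is not convex. The obvious simplification is to linearize $H$ in the constraint too, as in inner approximation methods (see Marks and Wright [16] and Lipp and Boyd [15]).

Several works allow a non-smooth $H$. Ji et al. [12] and Tuyen et al. [20] give multi-objective methods whose notions of criticality involve the subdifferentials of the convex parts separately. For one objective, such notions are known to be weak. The stronger directional stationarity is obtained by modified or randomized schemes (e.g. Pang et al. [17], Feng and Yuan [9], Le Thi et al. [14], Greenstein and Hallak [11]). Kong and Lewis [13] give complexity bounds for a Goldstein-type method which apply to scalar DC functions. Convergence of a descent method to a non-critical kink through points of differentiability goes back to Wolfe's example [21] for steepest descent. Multi-objective lower bounds were obtained by Sampaio [18] by lifting hard scalar instances. The failures below cannot be obtained in that way, because they do not occur with one objective.

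Our aim is to determine how far the convergence theorem of [2] extends, and whether its subproblem can be made convex at no cost. With the linearized constraint and Euclidean proximal terms with bounded parameters, we prove the following.

- A cluster point is Pareto critical if $H$ is differentiable *at that point* (Proposition 2). One point of non-differentiability, never visited, can defeat all scalarizations at once (Theorem 3).
- The usual iteration bound, linear in the Lipschitz constant of the gradients of $H$, is attained in high dimension with those gradients uniformly bounded (Theorem 4).
- For the min-max scalarization, jamming occurs even when each component of $H$ is a maximum of two convex quadratics (Theorem 5).

For the original method, differentiability *at the iterates* is enough. With a random choice of subgradient, no differentiability is needed, almost surely (Theorem 1). Under the boundedness assumptions of Theorem 2, its iteration bound involves no modulus of continuity for the gradients of $H$. Both theorems fail if the weights may vary.

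The motivation is the group dynamic problem of [2], in which each agent knows only a linear approximation of its own costs. Our examples show that two such agents with the same payoff can block each other forever.

Section 2 fixes notation and Section 3 presents the algorithms. Section 4 contains the convergence analysis, and Section 5 the examples and the lower bound. Section 6 returns to group dynamics, and Section 7 concludes.

## 2 Multi-objective optimization

We write $y\preceq y'$ if $y'-y\in\mathbb R^m_+$, and $\Sigma$ for the unit simplex of $\mathbb R^m$. Throughout, $F=G-H$ has components $f_i=g_i-h_i$, where $g_i,h_i:\mathbb R^n\to\mathbb R$ are convex. A feasible point is a weak Pareto solution if no feasible point is strictly better in every objective.

Let $f_i'(x;v)$, $f_i^\circ(x;v)$ and $\partial f_i(x)$ be the directional derivative, the Clarke derivative and the Clarke subdifferential. We recall from [7] that
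$$f_i'(x;v)\le f_i^\circ(x;v)=\max_{\xi\in\partial f_i(x)}\langle\xi,v\rangle ,$$
that $f_i^\circ$ is upper semicontinuous in $(x,v)$, and that $\partial f_i=\partial g_i-\nabla h_i$ if $h_i$ is $C^1$.

Let $\mathcal D$ be non-empty, closed and convex. As in [2], $x\in\mathcal D$ is *Pareto critical* if for every $y\in\mathcal D$ some $i$ satisfies $f_i^\circ(x;y-x)\ge0$. When $\mathcal D=\mathbb R^n$, we measure criticality in the manner of Goldstein [10], by
$$\theta_\delta(x)=\min\Big\{\|\xi\|:\ \xi\in\operatorname{conv}\bigcup_{i}\ \bigcup_{\|y-x\|\le\delta}\partial f_i(y)\Big\},\qquad\delta\ge0. \tag{1}$$

A quasi distance $q$ satisfies the triangle inequality but need not be symmetric. We keep the assumption of [2].

**Condition 1:** There are $\alpha,\beta>0$ with $\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|$ for all $x,y$.

## 3 The algorithms

Fix $z\in\Sigma$ and put $g=\langle G,z\rangle$, $h=\langle H,z\rangle$ and $\phi=g-h$. Let $0<\underline\mu\le\mu_k\le\bar\mu$.

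**ALGORITHM 1.**

**Initialization:** Choose $x^0\in\mathcal D$.

**Iterative step:** Choose $p^k\in\partial h(x^k)$ and
$$x^{k+1}\in\arg\min\Big\{g(x)-\langle p^k,x-x^k\rangle+\frac{\mu_k}{2}q^2(x^k,x):\ x\in\Omega_k\Big\}, \tag{2}$$
where $\Omega_k=\{x\in\mathcal D: F(x)\preceq F(x^k)\}$.

If $H$ is $C^1$, this is the method of [2], whose parameter $\lambda_k\langle\varepsilon^k,z\rangle$ is our $\mu_k$. We omit the stopping rule, which acts only at critical points. The objective in (2) is continuous and coercive, so a minimizer exists. Write $q_k=q(x^k,x^{k+1})$. Comparison with $x^k$ and convexity of $h$ give
$$\phi(x^{k+1})+\frac{\mu_k}{2}q_k^2\le\phi(x^k). \tag{3}$$

For the linearized version, we take $\mathcal D=\mathbb R^n$ and the Euclidean distance. Given $p_i^k\in\partial h_i(x^k)$, let $\hat F^k$ have the convex components
$$\hat f_i^k(x)=g_i(x)-h_i(x^k)-\langle p_i^k,x-x^k\rangle .$$
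Then $F\preceq\hat F^k$, with equality at $x^k$. Hence $\hat\Omega_k=\{x:\hat F^k(x)\preceq F(x^k)\}$ is a convex subset of $\Omega_k$.

**ALGORITHM 2.**

**Initialization:** Choose $x^0\in\mathbb R^n$.

**Iterative step:** Choose $p_i^k\in\partial h_i(x^k)$. Take any $x^{k+1}\in\hat\Omega_k$ such that, for some $w^k\in\Sigma$ and $\nu_k\in[0,\bar\mu]$,
$$x^{k+1}\in\arg\min\Big\{\langle\hat F^k(x),w^k\rangle+\frac{\nu_k}{2}\|x-x^k\|^2:\ x\in\mathbb R^n\Big\}. \tag{4}$$

This formulation covers the usual ways of choosing the step.

**Proposition 1** *Each of the following is a step of Algorithm 2:*

*i) any weak Pareto solution, over $\hat\Omega_k$, for the objectives $\Psi_i=\hat f_i^k+\frac{\mu_{i,k}}2\|\cdot-x^k\|^2$, where $\mu_{i,k}\in[0,\bar\mu]$;*

*ii) for $\mu\in(0,\bar\mu]$, the solution of*
$$\min_{x\in\mathbb R^n}\ \max_i\big\{\hat f_i^k(x)-f_i(x^k)\big\}+\frac\mu2\|x-x^k\|^2. \tag{5}$$

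*Proof* A minimizer of a maximum of finitely many real-valued convex functions minimizes some convex combination of them. In i), the maximum of the $2m$ functions $\Psi_i-\Psi_i(x^{k+1})$ and $\hat f_i^k-f_i(x^k)$ is non-negative and vanishes at $x^{k+1}$. This gives (4). In ii), the same fact gives (4) with $\nu_k=\mu$, and comparison with $x^k$ gives $x^{k+1}\in\hat\Omega_k$. □

**Remark 1** Item i) includes the Euclidean case of (2) with $\hat\Omega_k$ in place of $\Omega_k$, for fixed or variable weights. Also, the solution of (5) lies in $\Omega_k$ and satisfies (4). So it solves (2) itself, with $z=w^k$ and $\mu_k=\mu$. An example on which (5) fails is therefore an example on which Algorithm 1 with variable weights fails.

## 4 Convergence analysis

We begin with the guarantees for Algorithm 2. Section 5 shows that both are sharp.

**Proposition 2** *Let $\{x^k\}$ be generated by Algorithm 2.*

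*i) Every cluster point at which $H$ is differentiable is Pareto critical.*

*ii) If each $\nabla h_i$ is $L$-Lipschitz, then*
$$\sum_{k\ge1}\theta_0(x^k)^2\le2(L+\bar\mu)\sum_i\big(f_i(x^0)-\inf f_i\big).$$

*Proof* Put $\psi_k=\langle H,w^k\rangle+\frac{\nu_k}2\|\cdot\|^2$ and $\xi^k=\sum_iw_i^kp_i^k+\nu_kx^k$. The objective in (4) equals $\langle F(x),w^k\rangle+E_k(x)$, where
$$E_k(x)=\psi_k(x)-\psi_k(x^k)-\langle\xi^k,x-x^k\rangle\ge0 .$$

For i), take a subsequence along which $x^k\to\bar x$, $w^k\to w$ and $\nu_k$ converges. Then $p_i^k\to\nabla h_i(\bar x)$, and $F(x^{k+1})\to F(\bar x)$ by monotonicity. Passing to the limit in $\langle F(x^{k+1}),w^k\rangle\le\langle F(x),w^k\rangle+E_k(x)$ gives
$$\langle F(\bar x),w\rangle\le\langle F(x),w\rangle+o(\|x-\bar x\|).$$
Thus $\sum_iw_if_i'(\bar x;v)\ge0$ for every $v$, and $\bar x$ is Pareto critical.

For ii), optimality in (4) gives $\xi^k-\nabla\psi_k(x^{k+1})\in\sum_iw_i^k\partial f_i(x^{k+1})$. Since $\psi_k$ is convex with $(L+\bar\mu)$-Lipschitz gradient,
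$$\frac{\theta_0(x^{k+1})^2}{2(L+\bar\mu)}\le E_k(x^{k+1})\le\langle F(x^k)-F(x^{k+1}),w^k\rangle\le\sum_i\big(f_i(x^k)-f_i(x^{k+1})\big).$$
Summing over $k$ ends the proof. □

For Algorithm 1 we add the optimality conditions of consecutive steps, which telescope because $z$ is fixed. Averaging along iterates plays a similar role for the subgradient method in [4].

**Lemma 1** *In Algorithm 1, suppose that $x^{k+1}+sv\in\mathcal D$ for small $s>0$ and that $f_i^\circ(x^{k+1};v)\le-\kappa<0$ for all $i$. Then*
$$h'(x^{k+1};v)\ge\langle p^k,v\rangle+\kappa-\bar\mu\beta q_k\|v\|.$$

*Proof* For small $s>0$, we have $x^{k+1}+sv\in\Omega_k$ and $q(x^k,x^{k+1}+sv)\le q_k+s\beta\|v\|$. Optimality in (2) yields
$$g'(x^{k+1};v)-\langle p^k,v\rangle+\mu_k\beta q_k\|v\|\ge0 .$$
Now use $g=\phi+h$ and $\phi'(x^{k+1};v)\le-\kappa$. □

By the *random rule* we mean the following. Draw independent uniform unit vectors $\omega^k$, and let $p^k$ maximize $\langle\cdot,\omega^k\rangle$ on $\partial h(x^k)$. The points $p^k$ and $x^{k+1}$ are selected as measurable functions of $\omega^0,\dots,\omega^k$.

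**Theorem 1** *Let $\{x^k\}$ be generated by Algorithm 1. If $h$ is differentiable at every $x^k$, then all cluster points are Pareto critical. Under the random rule, the conclusion holds almost surely for every convex $H$.*

*Proof* Let $\bar x\in\mathcal D$ be non-critical, and let $M>0$ be a Lipschitz constant of $h$ on $B(\bar x,1)$. By upper semicontinuity, there are $y\in\mathcal D$, $\kappa>0$ and $r\in(0,1)$ such that $f_i^\circ(x;y-x)\le-3\kappa$ for all $i$ and all $x$ in the open ball $U=B(\bar x,r)$. Put $v=y-\bar x$, and decrease $r$ until
$$2Mr+2\bar\mu\beta^2r(\|v\|+1)\le\kappa .$$
Apply Lemma 1 to the direction $y-x^{k+1}$, which is within $r$ of $v$ when $x^{k+1}\in U$. We obtain
$$h'(x^{k+1};v)\ge\langle p^k,v\rangle+2\kappa\qquad\text{whenever }x^k,x^{k+1}\in U. \tag{6}$$

Call an index $j$ good if $\langle p^j,v\rangle\ge h'(x^j;v)-\kappa$, and fix an integer $N>2M\|v\|/\kappa$. It cannot happen that $x^k,\dots,x^{k+N}\in U$ while $k+1,\dots,k+N$ are all good. Indeed, (6) would then give $\langle p^{k+N}-p^k,v\rangle\ge N\kappa>2M\|v\|$.

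Suppose that $x^k\in U'=B(\bar x,r/2)$ infinitely often. Then $\{\phi(x^k)\}$ is bounded below, so $q_k\to0$ by (3). Every sufficiently late visit to $U'$ is therefore followed by $N$ iterates in $U$. In the differentiable case all indices are good, which is a contradiction.

Under the random rule, $j$ is good if $x^j\in U$ and $\big\|\,\|v\|\omega^j-v\big\|\le\kappa/(2M)$. Given $\omega^0,\dots,\omega^k$, the last inequality holds for all $j=k+1,\dots,k+N$ with a fixed positive probability. Apply the conditional Borel–Cantelli lemma in each residue class of $k$ modulo $N$. Almost surely, if $U'$ is visited infinitely often, then infinitely many visits are followed by $N$ good indices. So $U'$ is almost surely visited finitely often. Countably many such balls cover the non-critical points, which proves the result. □

**Theorem 2** *Let $\mathcal D=\mathbb R^n$ in Algorithm 1. Assume that $h$ is differentiable at the iterates, that $\|\nabla h(x^k)\|\le M$ for all $k$, and that $\phi(x^0)-\inf\phi\le\Delta$ with $0<\Delta<\infty$. For $\delta,\epsilon>0$, put*
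$$N=\Big\lceil\frac{2M+\bar\mu\alpha\beta\delta}{\epsilon}\Big\rceil,\qquad T=\Big\lceil\frac{2N\Delta}{\underline\mu\alpha^2\delta^2}\Big\rceil .$$
*Then $\theta_\delta(x^k)\le\epsilon$ for some $k<NT$.*

*Proof* By (3), one of the first $T$ blocks of $N$ steps, say $j=k,\dots,k+N-1$, has $\sum_jq_j^2\le2\Delta/(\underline\mu T)$. The Cauchy–Schwarz inequality gives $\sum_jq_j\le\alpha\delta$. Hence $x^k,\dots,x^{k+N}$ lie within $\delta$ of $x^k$.

Suppose $\theta=\theta_\delta(x^k)>0$. Let $\xi$ attain the minimum in (1), and put $v=-\xi/\theta$. Then $f_i^\circ(x^{j+1};v)\le-\theta$ for all $i$ and all $j$ in the block. Summing Lemma 1 over the block,
$$N\theta\le\langle p^{k+N}-p^k,v\rangle+\bar\mu\beta\sum_jq_j\le2M+\bar\mu\alpha\beta\delta\le N\epsilon .\qquad\square$$

## 5 Examples and lower bound

Fix any $\bar\mu>0$ and put $a=10^5\bar\mu$. In the next two theorems,
$$m=2,\qquad f_1=f_2=f=\frac a2\|\cdot\|^2,\qquad g_i=f+h_i. \tag{7}$$
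The origin is the only Pareto critical point. We have not optimized the constants.

**Theorem 3** *Let $\bar x=(1,0)$. There are convex functions $h_1,h_2$ on $\mathbb R^2$, continuously differentiable off $\bar x$, and a non-empty open set of starting points from which every sequence of Algorithm 2 for (7) converges to $\bar x$ without visiting it.*

**Theorem 4** *For each integer $K\ge1$, there are convex $12a$-Lipschitz functions $h_1,h_2$ on $\mathbb R^{K+1}$ with $L$-Lipschitz gradients, $L=10^{14}Ka$, and a non-empty open set of starting points of norm at most $1.01$, from which the following hold for (7):*

*i) every sequence of Algorithm 2 has $\|x^k\|\ge0.99$ for all $k\le K$;*

*ii) Algorithm 1, with $\mathcal D=\mathbb R^{K+1}$, the Euclidean distance, $\mu_k\equiv\bar\mu$ and any $z$, has $\|x^k\|\le5/\sqrt k$ for all $k\ge1$.*

**Remark 2** For (7) with $\|x^0\|\le1.01$, Proposition 2 ii) shows that Algorithm 2 reaches $\|x^k\|\le1/2$ within $\lceil9(L+\bar\mu)/a\rceil$ steps. By Theorem 4, its worst case over all dimensions is thus of exact order $L/a$ as $L\to\infty$. On the instances of Theorem 4, Algorithm 1 needs at most 100 steps.

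Dividing $G$, $H$ and the proximal parameters by $a$ does not change the iterates. In Subsections 5.1–5.3 we therefore take $a=1$ and $\bar\mu=10^{-5}$.

### 5.1 A trapping lemma

A *track* of length $K\le\infty$ consists of vectors $c_k,v_k\in\mathbb R^n$ and numbers $d_k\in(0,10^{-6}]$, indexed by the integers $0\le k\le K$. We require that $\|v_k\|\ge1$ and that $v_k$ depend only on $\lfloor k/4\rfloor$. For $k<K$, with $\pi_k=v_k-c_{k+1}$, we also require
$$\begin{gathered}\|c_{k+1}-c_k\|=d_k,\qquad0.99d_k\le d_{k+1}\le d_k,\qquad\langle v_k,c_{k+1}-c_k\rangle=0,\\ \|\pi_k\|\le1000d_k,\qquad\|v_{k+1}-v_k\|\le1000d_k .\end{gathered}$$

Define the periodic numbers $b_{i,k}$ and $s_{i,k}=1+b_{i,k+1}-b_{i,k}$ by the following table.

| $k \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $b_{1,k}$ | 0 | 11 | 10 | 1 |
| $b_{2,k}$ | 0 | −9 | −10 | 1 |
| $s_{1,k}$ | 12 | 0 | −8 | 0 |
| $s_{2,k}$ | −8 | 0 | 12 | 0 |

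To a track we attach the affine functions
$$\eta_k(x)=\langle v_k,x-c_k\rangle,\qquad\sigma_k(x)=\langle\pi_k,x-c_k\rangle-25d_k^2,\qquad\ell_{i,k}=b_{i,k}\eta_k+\sum_{l<k}\sigma_l ,$$
and the compact sets
$$R_k=\{x:\ \|x-c_k\|\le10^{-4}d_k,\ |\eta_k(x)|\le r_kd_k^2\},$$
where $r_k=1$ for even $k$ and $r_k=5$ for odd $k$. Each $R_k$ is a neighbourhood of $c_k$.

**Lemma 2** *Suppose that each $h_i$ is convex and equals $\ell_{i,k}$ on a neighbourhood of $R_k$, for every $k$. If $k<K$ and $x^k\in R_k$, then every step of Algorithm 2 for (7) has $x^{k+1}\in R_{k+1}$.*

*Proof* We write $\hat f_i=\hat f_i^k$ and $\nu=\nu_k$. Either $\eta_{k+1}=\eta_k$, or $4$ divides $k+1$ and $b_{i,k+1}=0$. In both cases,
$$\ell_{i,k+1}-\ell_{i,k}=(s_{i,k}-1)\eta_k+\sigma_k .$$
The gradient of $f-\eta_k+\sigma_k$ at $x$ is $x-c_{k+1}$. So, for a constant $\gamma$,
$$f(x)-\eta_k(x)+\sigma_k(x)=\gamma+\tfrac12\|x-c_{k+1}\|^2. \tag{8}$$
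We have $\hat f_i=f+h_i-\ell_{i,k}$, and $h_i\ge\ell_{i,k+1}$ by convexity. Therefore
$$\hat f_i(x)\ge\gamma+\tfrac12\|x-c_{k+1}\|^2+s_{i,k}\eta_k(x),\quad\text{with equality on }R_{k+1}. \tag{9}$$

For $w\in[0,1]$, let $X(w)$ be the unique minimizer in (4) with weights $(w,1-w)$ and this $\nu$. If each $\hat f_i$ is replaced by the right-hand side of (9), the minimizer becomes
$$\tilde X(w)=y-\frac{ws_{1,k}+(1-w)s_{2,k}}{1+\nu}\,v_k,\qquad y=c_{k+1}+\frac{\nu}{1+\nu}(x^k-c_{k+1}).$$
By (9), $X(w)=\tilde X(w)$ whenever $\tilde X(w)\in R_{k+1}$. Since $\nu\le10^{-5}$ and $\eta_k(c_{k+1})=0$,
$$\|y-c_{k+1}\|\le2\cdot10^{-5}d_k,\qquad|\eta_k(y)|\le5\cdot10^{-5}d_k^2. \tag{10}$$

*Odd $k$.* Here $\tilde X(w)=y$ for all $w$, and
$$|\eta_{k+1}(y)|\le|\eta_k(y)|+\|v_{k+1}-v_k\|\,\|y-c_{k+1}\|\le0.03d_k^2\le d_{k+1}^2 .$$
Hence $x^{k+1}=y\in R_{k+1}$.

*Even $k$.* Here $\eta_{k+1}=\eta_k$ and $\{s_{1,k},s_{2,k}\}=\{12,-8\}$. The range of the affine function $w\mapsto\eta_k(\tilde X(w))$ contains $[-1,1]$. Let $J$ be the interval on which its absolute value is at most $5d_{k+1}^2$. For $w\in J$,
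$$\|\tilde X(w)-y\|=\frac{|\eta_k(\tilde X(w))-\eta_k(y)|}{\|v_k\|}\le6d_k^2\le6\cdot10^{-6}d_k .$$
Together with (10), this shows that $X(w)=\tilde X(w)\in R_{k+1}$ for $w\in J$.

It remains to exclude $w\notin J$. The function $D(w)=(\hat f_1-\hat f_2)(X(w))$ is non-increasing, as one sees by adding the optimality inequalities for two values of $w$. By (9), it takes the values $100d_{k+1}^2$ and $-100d_{k+1}^2$ at the two ends of $J$. Thus
$$|D(w)|\ge98d_k^2\qquad\text{for }w\notin J. \tag{11}$$
On the other hand, (8) at $x^k\in R_k$ gives
$$f(x^k)-\gamma\le(0.6+1+25.1)d_k^2\le27d_k^2 .$$
Combine the two inequalities (9) with weight $0.4$ on the slope $12$ and weight $0.6$ on the slope $-8$. This shows that the corresponding average of $\hat f_1,\hat f_2$ is at least $\gamma$ everywhere. On $\hat\Omega_k$ both functions are at most $f(x^k)$, so there
$$|\hat f_1-\hat f_2|\le27d_k^2/0.4<68d_k^2 .$$
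By (11), $X(w)\in\hat\Omega_k$ forces $w\in J$. □

To construct such functions $h_i$, we shall verify that
$$\ell_{i,k}(x)-\ell_{i,j}(x)\ge10d_k^2\qquad\text{for }x\in R_k,\ j\ne k. \tag{12}$$
Put $S_{jk}=\sum_{l=j}^{k-1}\sigma_l$ if $j<k$, and $S_{jk}=-\sum_{l=k}^{j-1}\sigma_l$ if $j>k$. Then
$$\ell_{i,k}-\ell_{i,j}=S_{jk}+b_{i,j}(\eta_k-\eta_j)+(b_{i,k}-b_{i,j})\eta_k .$$
The table and the definition of $r_k$ give, on $R_k$,
$$\ell_{i,k}-\ell_{i,j}\ge S_{jk}-11|\eta_k-\eta_j|-\begin{cases}11d_k^2,&j=k+1,\\55d_k^2,&\text{otherwise.}\end{cases} \tag{13}$$

### 5.2 Jamming in the plane

*Proof of Theorem 3* Take
$$d_k=10^{-6}(0.99)^k,\qquad c_k=(1,100d_k),\qquad v_k=(1,0).$$
This is an infinite track with $\pi_k=(0,-99d_k)$. All the $\eta_k$ coincide, and
$$\sigma_l(x)=99d_l(100d_l-x_2)-25d_l^2 .$$
On $R_k$ we have $|x_2-100d_k|\le10^{-4}d_k$. Hence, on $R_k$,
$$\sigma_l\ge73d_k^2\ \ (l<k),\qquad-\sigma_k\ge24d_k^2,\qquad-\sigma_{k+1}\ge73d_k^2,\qquad-\sigma_l\ge0\ \ (l>k+1).$$
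So (13) gives (12). Also $\|\nabla\ell_{i,k}\|\le11+99\sum_ld_l\le12$. Thus $\bar h_i=\sup_k\ell_{i,k}$ is finite, convex and $12$-Lipschitz, and it equals $\ell_{i,k}$ near $R_k$.

We now remove all kinks but one. The set $R=\bigcup_kR_k$ is a bounded, relatively closed subset of $\mathbb R^2\setminus\{\bar x\}$. Choose a smooth $\chi:\mathbb R^2\setminus\{\bar x\}\to[0,1]$ equal to $1$ near $R$, whose support is bounded and lies in the open set where $\bar h_i$ is locally affine. Put
$$\psi_i=\chi\bar h_i+(1-\chi)\big(\bar h_i(\bar x)+12\|\cdot-\bar x\|+\|\cdot-\bar x\|^2\big),\qquad\psi_i(\bar x)=\bar h_i(\bar x).$$
Then $\psi_i\ge\bar h_i$, and $\psi_i$ is continuous, superlinear and smooth off $\bar x$. Let $h_i$ be its convex envelope. Since $\bar h_i\le h_i\le\psi_i$, we have $h_i=\ell_{i,k}$ near $R_k$.

For a continuous superlinear function, the convex envelope is attained: each $x$ is a finite convex combination $\sum_j\lambda_jy^j$, with $\lambda_j>0$, such that $h_i(x)=\sum_j\lambda_j\psi_i(y^j)$; see [1]. Any affine function supporting $h_i$ at $x$ then touches $\psi_i$ from below at every $y^j$. If $x\ne\bar x$, some $y^j$ differs from $\bar x$, so the slope must be $\nabla\psi_i(y^j)$. Hence the convex function $h_i$ is differentiable, and therefore $C^1$, off $\bar x$.

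By Lemma 2, $x^0\in R_0$ implies $x^k\in R_k$ for all $k$. These sets avoid $\bar x$ and shrink to it. □

**Remark 3** On this example, Theorem 1 shows that Algorithm 1 on $\mathbb R^2$ converges to the minimizer $0$ whenever it avoids $\bar x$, and almost surely under the random rule. By Remark 1, Theorems 3 and 4 also show that Theorems 1 and 2 are false for variable weights. The scalar and weak Pareto formulations compared in [2, Remark 5] are therefore not interchangeable for these results.

### 5.3 The sharp lower bound

*Proof of Theorem 4* Let $e_*,e_0,\dots,e_{K-1}$ be an orthonormal basis. For $0\le k\le K$, put $d_k=d=10^{-6}/\sqrt K$ and
$$c_k=e_*+100d\sum_{r=0}^{K-1}e_r-d\sum_{r<k}e_r,\qquad W_k=\big\{0\le r<K:\ |r-4\lfloor k/4\rfloor|\le43\big\}.$$
Let $v_k$ be $c_k$ with its coordinates in $W_k$ replaced by zero.

The window $W_k$ has at most 87 elements and contains every coordinate index $r$ with $|r-k|\le40$. So $v_k$ depends only on $\lfloor k/4\rfloor$ and is orthogonal to $c_{k+1}-c_k=-de_k$. The vector $\pi_k$ vanishes outside $W_k$, and its coordinates in $W_k$ lie in $[-100d,-99d]$. The vectors $v_k$ and $v_{k+1}$ differ in at most 8 coordinates, by at most $100d$ in each. Hence we have a track.

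Let $x\in R_k$. Writing $c_k-c_l$ as a sum of steps and using $|\langle\pi_l,x-c_k\rangle|\le0.1d^2$, we get
$$\begin{aligned}\sigma_l(x)&\ge\big(99\min\{k-l,40\}-26\big)d^2&&(l<k),\\-\sigma_l(x)&\ge\big(99\min\{l-k,40\}+24\big)d^2&&(l\ge k).\end{aligned}$$
Put $N=|j-k|\ge1$ and $N'=\max\{N-40,0\}$. Summing these bounds gives $S_{jk}(x)\ge24d^2$ if $j=k+1$, and
$$S_{jk}(x)\ge(73N+2000N')d^2\quad\text{otherwise.}$$
At most $N'$ of the steps between $c_j$ and $c_k$ use a coordinate outside $W_j$. Therefore
$$|\eta_k(x)-\eta_j(x)|\le\|v_k-v_j\|\,\|x-c_k\|+|\langle v_j,c_k-c_j\rangle|\le(0.1N+100N')d^2 .$$
Substitution in (13) proves (12). Each coordinate belongs to at most 88 windows, so
$$\|\nabla\ell_{i,k}\|\le11\|v_k\|+8800\,d\sqrt K\le12 .$$

We smooth by a Moreau envelope, as in smooth convex interpolation [19]. With $\tau=d^2/100$, let
$$h_i(x)=\min_y\Big\{\max_{0\le k\le K}\Big(\ell_{i,k}(y)+\frac\tau2\|\nabla\ell_{i,k}\|^2\Big)+\frac{\|x-y\|^2}{2\tau}\Big\}.$$
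This function is convex and $12$-Lipschitz, and its gradient has Lipschitz constant $1/\tau=10^{14}K$. At $y=x-\tau\nabla\ell_{i,k}$, the $k$th term of the maximum exceeds the $j$th by
$$\ell_{i,k}(x)-\ell_{i,j}(x)-\frac\tau2\|\nabla\ell_{i,k}-\nabla\ell_{i,j}\|^2 .$$
The last term is at most $2.88d^2$, so by (12) the expression is positive for $x$ near $R_k$. For such $x$, this $y$ is optimal and $h_i(x)=\ell_{i,k}(x)$.

Lemma 2 now gives $x^k\in R_k$ for all $k\le K$ whenever $x^0\in R_0$. All points of these sets have norm in $[0.99,1.01]$, which proves i).

For ii), the two objectives coincide, so the unconstrained minimizer in (2) lies in $\Omega_k$. Thus
$$x^{k+1}=\nabla\psi(x^k)-\nabla\psi(x^{k+1}),\qquad\psi=h+\frac{\bar\mu}2\|\cdot\|^2 .$$
This is a Bregman proximal step; compare [8]. Let $B(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\ge0$. The three-point identity [6] reads
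$$B(0,x^k)-B(0,x^{k+1})=B(x^{k+1},x^k)+\|x^{k+1}\|^2 .$$
Since $\|x^k\|$ is non-increasing, summation gives
$$k\|x^k\|^2\le B(0,x^0)\le24\|x^0\|+\frac{\bar\mu}2\|x^0\|^2\le25 .\qquad\square$$

### 5.4 A piecewise quadratic example

The functions in Theorem 3 have infinitely many affine pieces. For the min-max step, two quadratic pieces suffice. Write $x=(y,t,u)\in\mathbb R^3$. With upper signs for $i=1$ and lower signs for $i=2$, let
$$\begin{aligned}f_i&=y+\tfrac12y^2+6858t^2\mp96tu+7u^2,\\ h_i&=|y\pm2tu|+7000t^2\mp160tu+u^2,\qquad g_i=f_i+h_i .\end{aligned}$$
Each $f_i$ is strongly convex. Each $h_i$ is a maximum of two convex quadratics, since $81^2<7000$. The origin is not Pareto critical, because both gradients $\nabla f_i(0)$ equal $(1,0,0)$.

**Theorem 5** *For these data and $\mu=2$, there is a non-empty open set of starting points from which the iteration (5) converges to the origin, with $H$ differentiable at every iterate.*

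*Proof* Let $Z_+$ and $Z_-$ be the parts of $\{t>0,\ |y|<2t|u|\}$ where $u>0$ and $u<0$. On these open sets,
$$h_i=2t|u|\pm\operatorname{sgn}(u)\,y+7000t^2\mp160tu+u^2$$
is smooth. Let $x\in Z_+$. By convexity, $x^+=(y^+,t^+,u^+)\in Z_-$ is the unique solution of (5) if, for some $|\Lambda|<1$,
$$\begin{aligned}13859t^+-(128\Lambda+1)u^+&=7001t-(80\Lambda-1)u,\\-(128\Lambda+1)t^++9u^+&=-(80\Lambda-1)t+2u,\\2\Lambda&=1+3y^+-2y,\\y^+&=48(tu-t^+u^+)-80(t^+-t)(u^+-u).\end{aligned}$$
The first three equations express stationarity with weights $(1\pm\Lambda)/2$. The last says that the two terms of the maximum in (5) are equal.

Substitute $u=tU$ and $y=t^2Y$, and take $\Lambda$, $t^+/t$, $u^+/t$ and $y^+/t^2$ as unknowns. After cancellation the system is polynomial, and $t$ and $Y$ appear only in the third equation. At $t=0$, that equation gives $\Lambda=1/2$. The first two equations then become
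$$A\binom{t^+/t}{u^+/t}=C\binom1U,\qquad A=\begin{pmatrix}13859&-65\\-65&9\end{pmatrix},\quad C=\begin{pmatrix}7001&-39\\-39&2\end{pmatrix},$$
and the fourth determines $y^+/t^2$. Here $\det A=120506$ and $\det C=12481$. For $U=1$ the solution is $t^+/t=1/2$, $u^+/t=-1/2$ and $y^+/t^2=0$.

The system is block triangular and non-singular at $t=0$. By the implicit function theorem, the map
$$\Phi(t,U,Y)=\big(t^+,\,-u^+/t^+,\,y^+/(t^+)^2\big)$$
is analytic near its fixed point $(0,1,0)$. Its Jacobian there is triangular, with diagonal entries
$$\frac12,\qquad-\frac{4\det C}{\det A}\approx-0.414,\qquad0 .$$
So the fixed point has arbitrarily small invariant open neighbourhoods whose orbits converge to it.

In a small such neighbourhood, $t>0$ implies $x\in Z_+$, $x^+\in Z_-$ and $|\Lambda|<1$. The reflection $u\mapsto-u$ exchanges the two objectives and their decompositions, so it commutes with (5). Hence the orbits of $\Phi$ with $t>0$ describe the iterates, which alternate between $Z_+$ and $Z_-$ and tend to the origin. □

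## 6 The "group dynamic" problem

In [2], agent $i$ knows its revenue $-g_i$ and uses a linear approximation of its cost $-h_i$. The constraint $\Omega_k$ lets an agent reject a move that actually lowers its payoff. The constraint $\hat\Omega_k$ lets it reject a move that lowers its predicted payoff, which is the test its approximation allows it to perform.

Theorem 3 shows that these two rules can have different outcomes even when interests coincide. In the normalized planar example, the true slope of both objectives along $(1,0)$ is $1$ at each $c_k$. At every second step, one agent predicts the slope $12$ at the next point and the other predicts $-8$. Each blocks the direction that the other prefers. Two steps later they exchange roles, so their errors do not accumulate. Every move is efficient for the predictions and benefits both agents, yet the group converges to a point from which both could still gain. By Theorem 1 with $m=1$, either agent acting alone under the random rule would converge to the optimum almost surely.

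## 7 Final remarks

The convergence theorem of [2] extends to non-smooth $H$ in the sense of Theorem 1, and it has the quantitative form of Theorem 2. Neither extension survives linearization of the improving constraint or arbitrary variation of the weights. Our bounds count iterations, and the subproblems of Algorithm 1 are in general non-convex. On the examples (7), however, its Euclidean subproblems reduce to unconstrained convex problems.

The lower bounds concern steps built from the current linearization. They do not cover methods that store earlier linearizations. We also leave open whether a single semi-algebraic example can defeat all scalarizations, as the example of Theorem 3 does.
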